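\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\mechbox}[2]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}#1\smallskip\hrule\smallskip #2\end{minipage}}\end{center}}

\title{A tight sample complexity separation for Local Statistical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

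\begin{document}
\maketitle

\begin{abstract}
We determine how many samples can be saved by using Local Statistical Stability (LSS) in place of the standard stability notions. We construct a statistical task that is solved from $O(n)$ samples by a mechanism with stability loss $\tO(n^{-1/3})$ under every i.i.d.\ distribution. Reaching stability $\eps$ on this task through differential privacy, max information, typical stability, conditional mutual information or compression requires $\Omega(n/\eps)$ samples, for $\eps$ almost as small as $n^{-1/3}$. No task has a larger gap from the best of these notions. The same task separates Local Max Information from differential privacy by a polynomial factor, even when the privacy parameter is constant. A second task shows that meeting the hypothesis of the LSS composition theorem can also cost a factor of $1/\eps$.
\end{abstract}

\section{Introduction}
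A sample is useful only as long as it resembles the population it came from. When each analysis is chosen in light of earlier results on the same sample, the resemblance can fail, because those results may point to functions on which the sample is atypical. The usual remedy, going back to Dwork et al.~\cite{DFH15b}, is to let only \emph{stable} computations touch the data. Differential Privacy (DP)~\cite{DMNS06,BNS16}, Max Information~\cite{DFH15a}, Typical Stability~\cite{BF16} and compression schemes~\cite{LW86,CLN16} have all served this purpose.

Ligett and Shenfeld~\cite{LS19} identified what these conditions have in common. Their notion of \emph{Local Statistical Stability} (LSS) asks that the output barely change an observer's belief about one random element of the sample. They proved that it characterizes adaptive generalization for sample-accurate mechanisms answering bounded linear queries, and that the conditions above imply it. They also introduced an intermediate notion, \emph{Local Max Information} (LMI).

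In both local notions the observer is ignorant of the other sample elements, so those elements can serve as noise. The closing section of~\cite{LS19} suggests that this ``natural noise'' might lead to new algorithms. The separations proved there leave the matter open, since they concern particular \emph{mechanisms}: a mechanism that violates an older notion might be replaceable by an equally useful one that satisfies it. Is there a \emph{task} that local stability solves with fewer samples than all of the standard notions, and how large can the saving be?

\subsection{Our Contribution}
Any task solvable from $n$ samples is solvable from $n/\eps$ samples under $(0,\eps)$-DP, by subsampling. The saving at stability level $\eps$ is therefore at most a factor of $1/\eps$. We show that this factor is attained (Theorem~\ref{thm:main}). Our task is solved from $O(n)$ samples by a polynomial-time mechanism that is $(\tO(n^{-1/3}),n^{-\omega(1)})$-LSS, and no linear query computed from its output overfits by more than $\tO(n^{-1/3})$, except with negligible probability. Each of the standard notions needs $\Omega(n/\eps)$ samples for all $\eps\ge n^{-1/3+\alpha}$, where $\alpha>0$ is an arbitrary constant. The upper bound holds for every i.i.d.\ distribution, whereas the lower bound assumes stability only on the distributions of the task.

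The gap between LMI and DP does not require a small $\eps$ (Theorem~\ref{thm:dp}). The same mechanism is $(o(1),\tO(n^{-2}))$-LMI for every i.i.d.\ distribution, and yet $(1,1/n)$-DP needs $n^{4/3-\alpha}$ samples. A polynomial gap remains when the LMI parameter $\delta$ is any fixed inverse polynomial.

Finally, we turn to the composition theorem of~\cite{LS19}, which requires each mechanism to be LSS with respect to the posteriors left by its predecessors. One might hope to obtain this cheaply from stability with respect to all i.i.d.\ priors. We show that it can cost the full factor $\Theta(1/\eps)$, even when the only predecessor releases a vanishing fraction of the sample (Corollary~\ref{cor:comp}).

\subsection{Additional Related Work}
The closest task separation is due to Cummings et al.~\cite{CLN16}. They show that thresholds can be properly learned with post hoc (robust) generalization but not under DP or bounded description length. Their learner is a compression scheme, so the result separates one standard notion from others. Bun et al.~\cite{BGH23} compare DP, max information, perfect generalization and replicability over general statistical tasks, and we use their framework. We know of no earlier task that separates LSS or post hoc generalization from all the standard notions together, or that separates distribution-free LMI with $\delta=o(1/n)$ from DP.

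Nissim et al.~\cite{NSS18} show that for adaptive linear queries over large domains, post hoc generalization gains at most logarithmic factors over DP. They also give $O(\log n)$ post hoc generalizing mechanisms whose composition overfits; see~\cite{RRST16} for a failure of composition for max information. Those examples concern specific mechanisms, while our composition bound applies to every solution of a task. The expected stability loss was studied in~\cite{Ala15}. LMI is closely related to noiseless and distributional privacy~\cite{BBG11,BGKS13}. Recent composition theorems for distributional notions partition the data~\cite{BR26} or track the posterior~\cite{ZSD26}.

Several of our ingredients are borrowed. Refusing to operate on samples with repeated elements appears in~\cite{NSS18,HVG22}. Hiding data among decoys appears in the shuffle model~\cite{BBGN19}, and in~\cite{HVG22}, where a whole sample is hidden in a random partition under one fixed distribution. Expansion of random formulas is classical~\cite{CS88}. Our lower bounds are tracing attacks in the spirit of~\cite{DSS15}, and Section~\ref{sec:comp} uses a second moment computation familiar from spiked matrix models~\cite{PWBM18}.

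\section{Definitions and properties}\label{sec:defs}
Let $\cX$ be a finite domain and $M$ a randomized mechanism on $\cX^m$. We denote the sample by $S$, the response by $R=M(S)$, and a uniformly chosen element of $S$ by $X$. Unless stated otherwise, $S\sim D^m$ for a distribution $D$ over $\cX$. For a function $q$ on $\cX$, we write $q(S)$ and $q(D)$ for its sample mean and population mean.

\paragraph{Notational conventions} Throughout, $n$ is sufficiently large and $L=\ln^2n$, so $e^{-L}=n^{-\omega(1)}$. Implicit constants may depend on the fixed parameters $a$ and $\alpha$, but never on $D$, and $\tO$ hides powers of $\ln n$. Statistical distance is denoted by $\mathrm{SD}$. Distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(\ev)\le e^\eps Q(\ev)+\delta$ and $Q(\ev)\le e^\eps P(\ev)+\delta$ for every event $\ev$. A mechanism is \emph{$(\eps,\delta)$-DP} if its responses on any two samples differing in one element are $(\eps,\delta)$-indistinguishable.

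\subsection{Local notions}
\begin{definition}[LSS and LMI \cite{LS19}]
Given a distribution over $\cX^m$, the \emph{stability loss} $\ell(r)$ is the statistical distance between the law of $X$ given $R=r$ and the law of $X$. The mechanism is \emph{$(\eps,\delta)$-LSS} if $\E(\ell(R)-\eps)_+\le\delta$.\footnote{This is the definition of~\cite{LS19}, evaluated at the worst set of responses. It implies $\E\,\ell(R)\le\eps+\delta$.} It is \emph{$(\eps,\delta)$-LMI} if the law of $(X,R)$ and the product of its marginals are $(\eps,\delta)$-indistinguishable.
\end{definition}

\begin{definition}[Post hoc generalization \cite{CLN16}]
Given $D$, a mechanism is \emph{$(\eps,\delta)$-post hoc generalizing} if $\Pr[|q_R(S)-q_R(D)|>\eps]\le\delta$ for every family of functions $q_r:\cX\to[-1,1]$.
\end{definition}

Each of these guarantees is called \emph{distribution-free} if it holds for $S\sim D^m$ for every $D$. The next lemma restates two arguments of~\cite{LS19}. The proofs of the lemmas in this section can be found in Appendix~\ref{apd:defs}.

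\begin{lemma}\label{lem:toLSS}
(i) An $(\eps,\delta)$-post hoc generalizing mechanism is $(\eps,\delta)$-LSS. (ii) If the law of any pair $(X,R)$ is $(\eps,\delta)$-indistinguishable from the product of its marginals, then $\E(\ell(R)-(e^\eps-1))_+\le\delta$.
\end{lemma}

\begin{definition}[Statistical task]
A \emph{task} is a family of distributions over $\cX$, each with a set of \emph{good} responses. A mechanism \emph{solves} it if, for each $D$ in the family, $M(S)$ is good for $D$ with probability at least $2/3$.
\end{definition}

\subsection{Standard notions}
We collect the standard notions in one definition. The information bounds are allowed to grow like $\eps^2m$, the scale at which they give generalization error $O(\eps)$. This is more permissive than the implications in~\cite{LS19}, and so it strengthens our lower bound.

\begin{definition}[Conventional stability]\label{def:conv}
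Given $0<\eps\le1$ and $D$, a mechanism on $\cX^m$ is \emph{conventionally $\eps$-stable} if at least one of the following holds.
\begin{enumerate}
\item[(a)] $\frac1m\sum_j\E\,\mathrm{SD}(M(S),M(S^{j}))\le2\eps$, where $S^j$ is $S$ with its $j$th element redrawn from $D$, and the distance is taken with both samples fixed.
\item[(b)] $I(U;M(\tilde S_U)\mid\tilde S)\le\eps^2m$, where $\tilde S\sim D^{m\times2}$ and the uniform $U\in\{0,1\}^m$ selects one element of each pair.
\item[(c)] $\Pr[(S,R)\in\ev]\le e^{\eps^2m}\Pr[(S',R)\in\ev]+2\eps$ for every $\ev$, where $S'$ is an independent sample.
\end{enumerate}
\end{definition}

Case (a) includes $(\eps,\eps)$-DP and, by Pinsker's inequality, average leave-one-out KL stability $\eps^2$~\cite{FS18}. The quantity in (b) is the conditional mutual information of~\cite{SZ20}. It is at most $I(S;R)$, and hence at most the maximal leakage and the description length. It is also at most $k\ln(2m)$ for a compression scheme of size $k$. Case (c) includes approximate max information. It includes $(\eps^2m,\eps,\eps)$-typical stability too, as one sees by averaging its defining inequality over the two samples.

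\begin{proposition}[Subsampling]\label{prop:sub}
A task solvable from $n$ samples is solvable from $\lceil n/\eps\rceil$ samples by a $(0,\eps)$-DP mechanism.
\end{proposition}
\begin{proof}
Run the solver on $n$ random distinct positions. Any given position is used with probability at most $\eps$.
\end{proof}

The feature of the standard notions that we exploit is that they withstand an observer who already holds half of the sample.

\begin{definition}[Informed query]
Let $H$ be a uniformly random subset of $[m]$. An \emph{informed query} is a function $q:\cX\to[0,1]$ determined by $(R,H,S_H)$. We denote
\[
\pin=\E\Big[\frac2m\sum_{j\notin H}q(S_j)\Big],\qquad \pout=\E\Big[\frac2m\sum_{j\notin H}q(D)\Big].
\]
\end{definition}

\begin{lemma}[Standard notions resist informed queries]\label{lem:informed}
Given an informed query, if $M$ is conventionally $\eps$-stable then $\pin-\pout\le6\eps+2/\sqrt m$. If $M$ is $(\eps,\delta)$-DP then $\pin\le e^\eps\pout+\delta$.
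\end{lemma}

\subsection{Screening}
Both of our tasks use the domain $\cX=[N]\times\{\pm1\}$. We call $i$ the \emph{variable} and $y$ the \emph{label} of the element $(i,y)$, and write $D(i)$ for the probability of the variable $i$. The task distributions are $D_\sigma$ for $\sigma\in\{\pm1\}^N$, where $D_\sigma$ is the law of $(i,\sigma_i)$ for a uniform $i$.

The other elements provide little noise when $D$ is concentrated. Our mechanisms therefore spend $n$ elements checking for this. Given an integer $a\ge1$ and a threshold $T$, we call $D$ \emph{regular} if
\[
\psi(D):=\sum_{i\in[N]}\min\{nD(i),(nD(i))^{a+1}\}\le LT .
\]

\mechbox{Screened version of a mechanism $M_0$, with parameters $a,T$}{
\textbf{Input:} a screening block of $n$ elements, and a separate input block for $M_0$

$Z\gets\sum_i(c_i-a)_+$, where $c_i$ counts the occurrences of the variable $i$ in the screening block

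\textbf{if} $Z+\mathrm{Lap}(T/L)\le T$, \textbf{return} the response of $M_0$; \textbf{else return} $\bot$}

\begin{lemma}[Screening gives distribution-free guarantees]\label{lem:screen}
Given a fixed $a\ge1$ and $T\ge\max\{L^2,Ln^{a+1}/N^a\}$, the test passes with probability $1-o(1)$ under every $D_\sigma$. Suppose $M_0$ is $(\eps,\delta)$-post hoc generalizing and $(\eps',\delta')$-LMI for every regular $D$. Then its screened version is distribution-free $(\max\{\eps,\sqrt{2L/n}\},\delta+4e^{-L})$-post hoc generalizing and $(\max\{\eps',L/T\},\delta'+2e^{-L})$-LMI.
\end{lemma}

\section{LSS Attains the Largest Possible Saving}\label{sec:parity}
Fix an integer $a\ge2$ and a constant $0<\alpha<1/a$. The main case is $a=3$. Set
\[
N=\lceil n^{1+1/a}\rceil,\quad \beta=\alpha/2,\quad h=\lceil4/\beta\rceil,\quad k=3h,\quad K=\lfloor n/\ln n\rfloor .
\]
A \emph{clause} is a tuple $c=(i_1,\dots,i_k;y)\in[N]^k\times\{\pm1\}$, and its value is $c(\sigma)=y\sigma_{i_1}\cdots\sigma_{i_k}$. A \emph{formula} is a multiset of at most $nK$ clauses, each having $k$ distinct variables.

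\begin{definition}[The parity task]
A formula $\Phi$ is \emph{expanding} if, for every $A\subseteq[N]$ with $|A|\le N^{1-\beta}$, at most $|A|$ of its clauses have $h$ or more variables in $A$. A response is good for $D_\sigma$ if it is an expanding formula with $\sum_{c\in\Phi}c(\sigma)\ge n/2$.
\end{definition}

Intuitively, the task is to write a random-looking system of parity equations that $\sigma$ satisfies significantly more often than chance.

\subsection{A Locally Stable Solution}
Let $\mathcal U$ be the uniform distribution over clauses.

\mechbox{Decoy Mechanism}{
\textbf{Input:} $kn$ elements, split into $n$ groups of size $k$

\textbf{for} each group $g=1,\dots,n$, with elements $(i_1,y_1),\dots,(i_k,y_k)$:

\quad form the \emph{true clause} $(i_1,\dots,i_k;\,y_1\cdots y_k)$

\quad draw $K-1$ independent \emph{decoys} from $\mathcal U$

\quad $\Lambda_g\gets$ the list of decoys, with the true clause inserted at a uniform position

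\textbf{return} all clauses of $\Lambda_1,\dots,\Lambda_n$ that have $k$ distinct variables}

A typical variable occurs in about $ku$ clauses, where
\[
u:=nK/N=\Theta(n^{1-1/a}/\ln n).
\]
An observer who knows the other members of a group recognizes its true clause at once. An observer who knows only $D$ must detect one extra clause against fluctuations of order $\sqrt u$.

\begin{theorem}[The parity task has a locally stable solution]\label{thm:upper}
The Decoy Mechanism, screened with parameters $a$ and $T=L^2$, solves the parity task from $(k+1)n$ samples. It is distribution-free $(\tO(n^{-(a-1)/(2a)}),n^{-\omega(1)})$-LSS and post hoc generalizing, and distribution-free $(2/L,\tO(n^{1-a}))$-LMI.
\end{theorem}

The proof rests on the following lemma, in which the observer is given the lists themselves.

\begin{lemma}[The posterior is close to the prior]\label{lem:ratio}
Given a regular $D$ and $x$ with $D(x)>0$, let $\bar\rho_x=\Pr[X=x\mid\Lambda_1,\dots,\Lambda_n]/D(x)$, where $X$ is a random input element of the Decoy Mechanism. Then, uniformly in $x$,
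\[
\E|\bar\rho_x-1|=\tO(u^{-1/2})\qquad\text{and}\qquad\E(|\bar\rho_x-1|-1/L)_+=\tO(u^{-a}).
\]
\end{lemma}

\begin{proof}
\emph{One clause.} Let $w(i)=ND(i)$. Splitting the variables according to whether $nD(i)\le1$ gives $\sum_i(nD(i))^{a+1}\le\psi+\psi^{a+1}$. Since $\psi\le L^3$ and $N^a=O(n^{a+1})$, we get $\frac1N\sum_iw(i)^{a+1}=\tO(1)$. The same bound follows for the lower moments of $w$.

Let $f$ be the density of a true clause with respect to $\mathcal U$. Let $f_x$ be its density given that a uniformly chosen member of the group equals $x=(i,y)$. Ignoring the label of the clause loses at most a factor of $2$, so
\[
f(c)\le2\prod_{v=1}^kw(i_v),\qquad f_x(c)\le\frac2k\sum_{v=1}^kN\,\one[i_v=i]\prod_{v'\ne v}w(i_{v'}).
\]
Hence $\E_{\mathcal U}f^2=\tO(1)$ and, by convexity, $\E_{\mathcal U}f_x^p=\tO(N^{p-1})$ for $p=1,\dots,a+1$.

\emph{One list.} Let $F$ and $F_x$ be the averages of $f$ and $f_x$ over the $K$ entries of a list. They are the unconditional and conditional densities of the list with respect to $\mathcal U^K$. By Bayes' rule, the posterior probability that a random member of the group equals $x$ is $D(x)\rho_x$, where $\rho_x=F_x/F$. In particular $\E\rho_x=1$. The groups are independent, so $\bar\rho_x$ is the average of $n$ independent copies of $\rho_x$.

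In the expansion of $(KF_x)^p$, there are $O(K^t)$ terms involving exactly $t$ distinct entries, and each has mean $\tO(N^{p-t})$ under $\mathcal U^K$. As $N\ge K$, for $p=2,\dots,a+1$ this gives
\begin{equation}\label{eq:mom}
\E\big[\rho_x^p\,\one[F\ge\tfrac12]\big]\le2^{p-1}\,\E_{\mathcal U^K}F_x^p=\tO\big((N/K)^{p-1}\big).
\end{equation}
The lower-tail Bernstein inequality for nonnegative variables gives
\[
\mathcal U^K(F<\tfrac12)\le\exp\big(-K/(8\,\E_{\mathcal U}f^2)\big)=n^{-\omega(1)}.
\]
Set $\tau=n/L^3$ and $\rho'_x=\rho_x\one[F\ge\frac12,\ \rho_x\le\tau]$. Then
\[
\nu:=\E[\rho_x-\rho'_x]\le\E_{\mathcal U^K}\big[F_x\one[F<\tfrac12]\big]+\tau^{-a}\,\E\big[\rho_x^{a+1}\one[F\ge\tfrac12]\big]=\tO(u^{-a}),
\]
where the first term is $n^{-\omega(1)}$ by Cauchy--Schwarz, and the second is bounded by~\eqref{eq:mom}.

\emph{All lists.} Let $\bar\rho'_x$ be the average of $\rho'_x$ over the lists, and let $\Delta=\bar\rho'_x-\E\rho'_x$. Then
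\[
|\bar\rho_x-1|\le|\Delta|+(\bar\rho_x-\bar\rho'_x)+\nu ,
\]
and the last two terms are nonnegative with total mean $2\nu$. By~\eqref{eq:mom}, $\E\Delta^2=\tO(1/u)$, which proves the first claim. Bernstein's inequality gives
\[
\Pr[|\Delta|>1/L]\le2\exp\Big(-\frac{n/L^2}{\tO(N/K)+2\tau/(3L)}\Big)\le2e^{-L^2}.
\]
Since $|\Delta|\le n$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Utility.} Under $D_\sigma$ the $nK\le N^2$ variable tuples are independent and uniform. A tuple has $h$ or more entries in a fixed set of size $s\le N^{1-\beta}$ with probability at most $2^kN^{-\beta h}\le2^kN^{-4}$. A union bound over the set and over $s$ tuples shows that expansion fails with probability at most
\[
\sum_{s\ge1}(N\cdot N^2\cdot2^kN^{-4})^s=o(1).
\]
Every true clause has value $1$, and the probability that any of them is discarded is at most $nk^2/N=o(1)$. The values of the retained decoys are independent uniform signs, so their sum has variance at most $nK=o(n^2)$. The screening test passes with probability $1-o(1)$. Thus the response is good with probability $1-o(1)$.

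\emph{Stability.} By Lemmas~\ref{lem:screen} and~\ref{lem:toLSS}(i), it suffices to prove LMI and post hoc generalization for the unscreened mechanism and a regular $D$. Both properties survive post-processing, so we may take the response to be the lists.

The law of $(X,R)$ has density $\bar\rho_x$ with respect to the product $Q$ of its marginals. By Lemma~\ref{lem:ratio}, the two laws differ on any event $\ev$ by at most $Q(\ev)/L+\tO(u^{-a})$. This gives $(2/L,\tO(n^{1-a}))$-LMI.

Next, $\ell(R)=\frac12\sum_xD(x)|\bar\rho_x-1|$ has mean $\tO(u^{-1/2})$. The posterior of $X$ is an average of $n$ distributions, one for each list, so changing a list changes $\ell$ by at most $1/n$. By McDiarmid's inequality, $\ell(R)\le\tO(u^{-1/2})+\sqrt{L/n}$ except with probability $e^{-2L}$. Conditioned on the lists, the groups are still independent and $q_R$ is fixed. By Hoeffding's inequality, $q_R(S)$ is within $\sqrt{2L/n}$ of its conditional mean except with probability $2e^{-L}$. That mean is within $2\ell(R)$ of $q_R(D)$. The total error is $\tO(u^{-1/2})=\tO(n^{-(a-1)/(2a)})$.
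\end{proof}

\subsection{Every Solution Exposes Its Sample}
We now show that a larger sample does not let a solver spread its dependence on the data thinly. On average it must expose $\Omega(n)$ elements to an informed observer.

\begin{theorem}[Solutions of the parity task can be traced]\label{thm:lower}
Given a mechanism that solves the parity task from $m\le n^{1+1/a-\alpha}$ samples, there is an informed query for which, on average over a uniform $\sigma$,
\[
\pin\ge2^{-k-2}\,\frac nm\qquad\text{and}\qquad\pout\le\frac{\pin}{2n^{\alpha/4}} .
\]
\end{theorem}

\begin{proof}
Note that $m\le N^{1-\beta}$. Let $V$ be the set of variables in $S$. If the response $\Phi$ is an expanding formula, let $C_t$ be the number of its clauses with at least $t$ variables in $V$. Otherwise let $C_t=0$.

\emph{Many clauses lie mostly in $V$.} Condition on $S$ and an expanding $\Phi$. The coordinates of $\sigma$ outside $V$ remain independent and uniform. Consider the clauses with fewer than $2h$ variables in $V$, and classify them by their set $A$ of variables outside $V$. Since $h<|A|\le k$, expansion shows that each class has at most $k$ clauses. Different classes correspond to orthogonal nonconstant parities. The total value of these clauses therefore has mean zero and variance at most $knK=o(n^2)$, so it exceeds $n/4$ with probability $o(1)$.

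The response is good with probability at least $2/3$. It follows that $C_{2h}\ge n/4$ with probability at least $1/2$, and so $\E C_{2h}\ge n/8$.

\emph{Choosing a level.} Expansion applied to $V$ gives $C_h\le m$. Hence there is a fixed $t\in\{h,\dots,2h-1\}$ with
\begin{equation}\label{eq:level}
\E C_t\le(8m/n)^{1/h}\,\E C_{t+1}\le N^{\beta/4}\,\E C_{t+1},\qquad\E C_{t+1}\ge\E C_{2h}\ge n/8 .
\end{equation}
Define $q(i,y)=1$ if $\Phi$ is an expanding formula and $i$ belongs to a clause that has at least $t$ variables appearing in $S_H$. Otherwise let $q(i,y)=0$.

\emph{The query on the sample.} Fix $S$ and an expanding $\Phi$. Let $V'$ be the set of variables of $V$ that appear in the clauses counted by $C_{t+1}$. Each of those clauses has more than $h$ variables in $V'$, so expansion gives $|V'|\ge C_{t+1}$.

For each $i\in V'$, fix one such clause containing $i$, a position of $S$ holding $i$, and positions holding $t$ other variables of the clause. With probability $2^{-t-1}\ge2^{-k}$, the first position is outside $H$ and the other $t$ are inside $H$. In that case the first position contributes $1$ to $\sum_{j\notin H}q(S_j)$. Distinct variables have distinct positions, so
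\begin{equation}\label{eq:pin}
\pin\ge2^{1-k}\,\E C_{t+1}/m\ge2^{-k-2}\,n/m .
\end{equation}

\emph{The query on the population.} The query equals $1$ on at most $kC_t$ variables. Therefore
\[
\pout\le\frac{2k\,\E C_t}{N}\overset{(*)}{\le}2kN^{-3\beta/4}\,\frac{\E C_{t+1}}m\overset{(**)}{\le}k2^kn^{-3\alpha/8}\,\pin\le\frac{\pin}{2n^{\alpha/4}},
\]
where $(*)$ uses~\eqref{eq:level} and $m\le N^{1-\beta}$, and $(**)$ uses~\eqref{eq:pin} and $N\ge n$.
\end{proof}

\subsection{Separations}
\begin{theorem}[LSS saves a factor of $\Theta(1/\eps)$]\label{thm:main}
Given $0<\alpha<1/3$ and a sufficiently large $n$, there is a task with the following properties.
\begin{enumerate}
\item It is solved from $O(n)$ samples by a mechanism that is distribution-free $(\tO(n^{-1/3}),n^{-\omega(1)})$-LSS and post hoc generalizing.
\item For every $n^{-1/3+\alpha}\le\eps\le1$, the least number of samples from which it is solved by a mechanism that is conventionally $\eps$-stable on the task distributions is $\Theta(n/\eps)$.
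\end{enumerate}
\end{theorem}

\begin{proof}
Take the parity task with $a=3$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:sub} give the upper bounds. For the lower bound, if $m>n^{4/3-\alpha}$ then already $m>n/\eps$. Otherwise Theorem~\ref{thm:lower} and Lemma~\ref{lem:informed}, averaged over $\sigma$, give
\[
2^{-k-3}\,n/m\le\pin-\pout\le6\eps+2/\sqrt m .
\]
Since $2/\sqrt m=o(n/m)$ in this range, $m=\Omega(n/\eps)$.
\end{proof}

Every mechanism is conventionally $1$-stable. The case $\eps=1$ therefore shows that, on this task, LSS costs only a constant factor more than having no stability requirement.

\begin{theorem}[LMI is polynomially cheaper than DP]\label{thm:dp}
Given an integer $a\ge2$, $0<\alpha<1/a$ and a sufficiently large $n$, there is a task that is solved from $O(n)$ samples under distribution-free $(2/\ln^2n,\tO(n^{1-a}))$-LMI, but needs more than $n^{1+1/a-\alpha}$ samples under $(\frac\alpha4\ln n,\,n^{-1/2})$-DP.
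\end{theorem}

\begin{proof}
Take the parity task and apply Theorem~\ref{thm:upper}. If an $(\frac\alpha4\ln n,\delta)$-DP solver uses $m\le n^{1+1/a-\alpha}$ samples, then Theorem~\ref{thm:lower} and Lemma~\ref{lem:informed} give $\pin\le\pin/2+\delta$. Hence $\delta\ge2^{-k-3}n/m>n^{-1/2}$.
\end{proof}

\section{Composition Can Cost the Entire Saving}\label{sec:comp}
The observer of Section~\ref{sec:parity} holds half of the sample, which no stable mechanism would give away. To say something about composition, we need a task on which a much smaller release suffices. In this section we set
\[
N=\lceil n^{5/3}\rceil,\quad d=\lceil n^{2/3}\rceil,\quad s=\lfloor d/\ln N\rfloor,\quad b=\tfrac1{10}\sqrt{\ln n},\quad\gamma=b/\sqrt d .
\]

\begin{definition}[The alignment task]
A matrix $Y\in\{\pm1\}^{N\times d}$ is \emph{spread} if every submatrix of at most $s$ rows has operator norm at most $7\sqrt d$. A response is good for $D_\sigma$ if it is a spread matrix with $\|Y^\top\sigma\|^2\ge Nd+b^2n^2/2$.
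\end{definition}

One can think of the row $Y_i$ as a feature vector for the variable $i$. The features must be spread like random ones, and must be better aligned with the labels than random ones.

\subsection{A Locally Stable Solution}
\mechbox{Hidden Direction Mechanism}{
\textbf{Input:} $n$ elements

$z_i\gets$ the label at the first occurrence of the variable $i$, or $0$ if there is none

draw a secret $\theta\in\{\pm1\}^d$ uniformly

\textbf{return} a matrix $Y$ of independent signs, where $Y_{iv}$ has mean $\gamma z_i\theta_v$}

\begin{theorem}[The alignment task has a locally stable solution]\label{thm:upper2}
The Hidden Direction Mechanism, screened with $a=1$ and $T=n^{1/3}L$, solves the alignment task from $2n$ samples. It is distribution-free $(n^{-1/7},n^{-\omega(1)})$-LSS, LMI and post hoc generalizing.
\end{theorem}

Intuitively, a tilted row can be recognized only by someone who knows a good deal about $\theta$, and the other rows reveal far fewer than $d$ bits about it. The proof is in Appendix~\ref{apd:comp}.

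\subsection{Every Solution Degrades Under Composition}
Let $n_0=\lfloor n^{0.99}/2\rfloor$. Let $\Rel$ be the mechanism that outputs $2n_0$ elements of its sample, drawn uniformly with replacement. Under $D^m$ its stability loss is always at most $n^{0.99}/m$, because the elements at unselected positions are independent of its response.

\begin{theorem}[A small release destabilizes every solution]\label{thm:lower2}
If $M$ solves the alignment task from $m\le n^{8/7}$ samples, then for some $D_\sigma$ the mechanism $S\mapsto(\Rel(S),M(S))$ has expected stability loss at least $n/(2000m)$.
\end{theorem}

\begin{proof}
We may assume that $Y=M(S)$ is always a sign matrix. Draw $\sigma$ uniformly. Let $c_i$ count the occurrences of the variable $i$ in $S$, and let $z_i=\sigma_i\one[c_i>0]$. For $x=(i,y)$ write $Y(x)=yY_i$, and set
\[
\mu=\sum_{j=1}^mY(S_j)=\sum_ic_i\sigma_iY_i .
\]

\emph{The sample has a preferred direction.} Condition on $S$ and on a spread $Y$ with $\|Y^\top z\|<bn/2$. Splitting the rows into blocks of size $s$ gives $\|Y\|^2\le49d\lceil N/s\rceil=O(N\ln n)$. The unseen coordinates of $\sigma$ are independent uniform signs. Therefore $\|Y^\top\sigma\|^2$ has mean at most $Nd+b^2n^2/4$, and variance at most
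\[
4\|Y\|^2\|Y^\top z\|^2+2\|YY^\top\|_F^2\le\|Y\|^2(b^2n^2+2Nd)=O(n^4\ln n)=o(b^4n^4).
\]
By Chebyshev's inequality, such a $Y$ is good with probability $o(1)$. So with probability at least $2/3-o(1)$, the matrix $Y$ is spread and $\|Y^\top z\|\ge bn/2$.

The quantity $\kappa=\sum_ic_i(c_i-1)$ has mean at most $m^2/N\le n^{13/21}=o(s)$. When $\kappa\le s$, the vector $(c_i\sigma_i-z_i)_i$ has support size and squared norm at most $s$. For a spread $Y$ this gives $\|\mu-Y^\top z\|\le7\sqrt{ds}=o(n)$.

\emph{The release reveals the direction.} Let $\hat\mu$ be $m/n_0$ times the sum of $Y(x)$ over the first $n_0$ released elements. Then $\E\|\hat\mu-\mu\|^2\le m^2d/n_0=o(n^2)$. Let $w$ be a unit vector in the direction of $\hat\mu$, chosen arbitrarily if $\hat\mu=0$. It satisfies $\langle w,\mu\rangle\ge\|\mu\|-2\|\hat\mu-\mu\|$. Combining these bounds, with probability at least $1/2$,
\begin{equation}\label{eq:good}
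Y\text{ is spread},\qquad\kappa\le s,\qquad\langle w,\mu\rangle\ge0.3\,bn .
\end{equation}

\emph{A bounded query.} Let $g(x)$ be $\langle w,Y(x)\rangle/(100b)$ clipped to $[-1,1]$, and let $A$ be the set of variables at which clipping occurs. Assume~\eqref{eq:good}. Since $(100b)^2s=(60+o(1))d>49d$, spreadness forces $|A|<s$. Using $c_i^2\le1+2c_i(c_i-1)$ and Cauchy--Schwarz,
\[
\sum_{i\in A}c_i|\langle w,Y_i\rangle|\le\sqrt{3s}\cdot7\sqrt d=o(n).
\]
Hence $g(S)\ge(0.3\,bn-o(n))/(100bm)\ge n/(400m)$. It follows that $\E|g(S)|\ge n/(800m)$.

Let $\hat g$ be the mean of $g$ over the last $n_0$ released elements. Set $q=g$ if $\hat g\ge0$ and $q=-g$ otherwise. Then $q(S)\ge|g(S)|-2|\hat g-g(S)|$, so
\[
\E\,q(S)\ge n/(800m)-2/\sqrt{n_0}.
\]
The function $q$ is odd in the label. Given $S$ and both responses, the unseen coordinates of $\sigma$ are uniform, so $\E\,q(D_\sigma)\le m/N$. Both $1/\sqrt{n_0}$ and $m/N$ are $o(n/m)$, and thus $\E[q(S)-q(D_\sigma)]\ge n/(1000m)$.

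Finally, $q$ is determined by the two responses and takes values in $[-1,1]$. For each fixed $\sigma$, the expected gap $\E[q(S)-q(D_\sigma)]$ is therefore at most twice the expected stability loss.
\end{proof}

The linear composition theorem of~\cite{LS19} adds the LSS parameters of two mechanisms, provided the second is LSS with respect to every posterior over samples that the first can induce. We can now determine the cost of this hypothesis.

\begin{corollary}[The composition hypothesis costs a factor of $\Theta(1/\eps)$]\label{cor:comp}
Given $n^{-1/7}\le\eps\le1$, the alignment task is solved from $2n$ samples under distribution-free $(\eps,\eps)$-LSS. If the solver must be $(\eps,\eps)$-LSS with respect to all posteriors that $\Rel$ induces from the task distributions, then $\Theta(n/\eps)$ samples are necessary and sufficient.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper2}. Under the stronger requirement, the triangle inequality bounds the expected loss of $(\Rel,M)$ by $n^{0.99}/m+2\eps$. If $m\le n^{8/7}$, Theorem~\ref{thm:lower2} then gives $m=\Omega(n/\eps)$. Otherwise $m>n/\eps$ already.

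For sufficiency, run a solver on the first $2n$ of $m=\lceil4n/\eps\rceil$ elements. The law of $X$ is within $n^{0.99}/m$ of $D_\sigma$ given the release, and within $(2n+n^{0.99})/m$ of $D_\sigma$ given both responses. The loss with respect to the posterior is thus always at most $\eps$.
\end{proof}

\section{Discussion}
The natural noise proposed in~\cite{LS19} does yield new algorithms, and it does so without any assumption on the population beyond i.i.d.\ sampling. At the same time, no general transformation can bring LSS mechanisms under a standard notion, or under the hypothesis of the composition theorem, more cheaply than subsampling does.

Both tasks were designed for the separation. We do not claim a similar saving for answering linear queries, where~\cite{NSS18} rules one out for post hoc generalization over large domains. It would be interesting to find a commonly studied task that exhibits the gap.

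Two quantitative questions remain. We attain the factor $1/\eps$ only for $\eps$ above roughly $n^{-1/3}$, and do not know the largest gap for smaller $\eps$. Also, the exponent in Theorem~\ref{thm:dp} tends to $1$ as $\delta$ decreases. We do not know whether, at constant $\eps$ and negligible $\delta$, distribution-free LMI and DP have the same sample complexity up to a factor of $n^{o(1)}$.

\appendix
\section{Missing Details from Section~\ref{sec:defs}}\label{apd:defs}

\begin{proof}[Proof of Lemma~\ref{lem:toLSS}]
(i) Let $q_r(x)=1$ if the posterior probability of $x$ given $r$ exceeds its prior probability, and $q_r(x)=-1$ otherwise. Then
\[
2\ell(r)=\E[q_r(S)-q_r(D)\mid R=r]\le\eps+2\Pr[|q_r(S)-q_r(D)|>\eps\mid R=r].
\]
So $(\ell(r)-\eps)_+$ is at most this conditional probability, whose mean is at most $\delta$.

(ii) Let $\mathbf r=\{r:\ell(r)>e^\eps-1\}$, and let $\ev$ consist of the pairs $(x,r)$ with $r\in\mathbf r$ and $q_r(x)=1$. The joint probability of $\ev$ exceeds its product probability by exactly $\E[\ell(R)\one[R\in\mathbf r]]$. By indistinguishability, this excess is at most $(e^\eps-1)\Pr[R\in\mathbf r]+\delta$.
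\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:informed}]
Let $G=\sum_{j\notin H}(q(S_j)-q(D))$, so that $\pin-\pout=\frac2m\E G$.

\emph{Case (a) and DP.} Fix $H$ and $j\notin H$. Let $q'$ be the query obtained from $M(S^j)$ in place of $M(S)$. It has the same law as $q$ and is independent of $S_j$, so $\E q'(S_j)=\E q(D)$. Thus
\[
\E q(S_j)-\E q(D)\le\E\,\mathrm{SD}(M(S),M(S^j)),
\]
and under DP also $\E q(S_j)\le e^\eps\,\E q(D)+\delta$. Each $j$ lies outside $H$ with probability $1/2$. Summing gives $\pin-\pout\le2\eps$ in case (a), and $\pin\le e^\eps\pout+\delta$ under DP.

\emph{Case (b).} We use \cite[Lemma 1]{XR17}: if $\Gamma(U,r)$ is centered and subgaussian with variance proxy $v$ for every fixed $r$, then $\E\,\Gamma(U,R)\le\sqrt{2v\,I(U;R)}$. Take $S=\tilde S_U$ and
\[
\Gamma=\sum_{j\notin H}\big(q(\tilde S_{j,U_j})-q(\tilde S_{j,1-U_j})\big).
\]
The unselected elements are independent of $(S,R,H)$, so $\E\Gamma=\E G$. Given $\tilde S,H,U_H$, and for a fixed response, $\Gamma$ is a Rademacher sum with variance proxy $m$. By the chain rule, $I(U_{[m]\setminus H};R\mid\tilde S,H,U_H)\le I(U;R\mid\tilde S)\le\eps^2m$. The cited lemma and Jensen's inequality give $\E G\le\sqrt2\,\eps m$.

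\emph{Case (c).} Fix $H$. If $R$ were independent of $S$, Hoeffding's inequality would give $\Pr[G>t]\le e^{-2t^2/m}$. So for $t\ge\eps m$ the true probability is at most $e^{-t^2/m}+2\eps$. Since $G\le m$, integration gives $\E G\le3\eps m+\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Under $D_\sigma$ we have $\E Z\le\sum_i\E\binom{c_i}{a+1}\le n^{a+1}/N^a\le T/L$. The test therefore fails with probability at most $2/L+e^{-L/2}=o(1)$.

\emph{Irregular $D$.} Let $\phi(t)=-\ln\E\,e^{-(\mathrm{Poi}(t)-a)_+}$. This function is continuous and positive for $t>0$. It is asymptotic to $(1-1/e)t^{a+1}/(a+1)!$ as $t\to0$, and it is at least $(1-1/e)t-a$. Hence $\phi(t)\ge c\min\{t,t^{a+1}\}$ for some $c=c(a)>0$.

Adding elements can only increase $Z$, and $\Pr[\mathrm{Poi}(n)\le n]\ge1/2$. Comparing with a sample of size $\mathrm{Poi}(n)$, whose counts are independent, gives $\E e^{-Z}\le2e^{-c\psi(D)}\le2e^{-cLT}$. The test thus passes with probability at most
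\[
\Pr[Z\le2T]+\Pr[\mathrm{Lap}(T/L)\le-T]\le2e^{2T-cLT}+\tfrac12e^{-L}\le e^{-L}.
\]
The joint and product laws of $(X,R)$ are then both within $e^{-L}$ of the law of $(X,\bot)$, which gives LMI. Hoeffding's inequality for the single query $q_\bot$ gives post hoc generalization.

\emph{Regular $D$.} The response is a function of the test bit $B$ and the response $R_0$ of $M_0$, which come from independent blocks. Replacing one element changes $Z$ by at most $1$, so $B$ is $(L/T,0)$-DP. By~\cite{LS19}, $(\eps,\delta)$-DP implies $(\eps,\delta)$-LMI under i.i.d.\ sampling. Conditioning on the block from which $X$ is drawn, and averaging, gives the LMI claim.

Now consider a query determined by $(B,R_0)$. Given the screening block, the guarantee of $M_0$ bounds its error on the input block. Given the input block and $R_0$, there are only two candidate queries. By Hoeffding's inequality, both have error at most $\sqrt{2L/n}$ on the screening block, except with probability $4e^{-L}$. The error on the whole sample is at most the larger of the two errors.
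\end{proof}

\section{Missing Details from Section~\ref{sec:comp}}\label{apd:comp}
Let $\mathrm T_\rho$ be the noise operator on $\{\pm1\}^d$, with function norms taken under the uniform measure. We use the hypercontractive inequality (see~\cite{OD14}): $\|\mathrm T_\rho\varphi\|_{p}\le\|\varphi\|_{p'}$ whenever $1\le p'\le p$ and $\rho^2\le(p'-1)/(p-1)$. Set $\eta=n^{-0.15}$.

\begin{lemma}[One element has little influence]\label{lem:hide}
Given a regular $D$, run the Hidden Direction Mechanism with arbitrary fixed elements at a set $H$ of at most $2n^{1/3}$ positions, the element $x$ at a position $j\notin H$, and independent draws from $D$ elsewhere. Let $P_x$ be the law of $Y$. Then $P_x$ and $P_{x'}$ are $(O(\eta),O(e^{-L}))$-indistinguishable for all $x,x'$.
\end{lemma}

\begin{proof}
Let $x=(i,y)$, and let $P_\emptyset$ be the law of $Y$ when position $j$ is omitted. Let $W$ consist of all rows other than $Y_i$. It has the same law under $P_x$ and $P_\emptyset$. Let $Q$ be this law together with an independent uniform row $i$. We show that each $P\in\{P_x,P_\emptyset\}$ satisfies
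\begin{equation}\label{eq:close}
|P(\ev)-Q(\ev)|\le\eta\,Q(\ev)+2e^{-L}\qquad\text{for every event }\ev .
\end{equation}
This makes $P_x$ and $P_\emptyset$ $(O(\eta),O(e^{-L}))$-indistinguishable. Since $P_\emptyset$ does not depend on $x$, the lemma follows.

\emph{The other rows say little about $\theta$.} With respect to the uniform measure, $(\theta,W)$ has density
\[
F=\E_z\prod_{i'\ne i}\prod_{v=1}^d(1+\gamma z_{i'}\theta_vW_{i'v}).
\]
Let $V$ be the set of variables at the random positions, and let $(z',V')$ be an independent copy of $(z,V)$. For any set $A$ of variables, $\Pr[A\subseteq V]\le\prod_{i'\in A}\min\{1,nD(i')\}$, by a union bound over the positions of those $i'\in A$ with $nD(i')<1$. Hence
\begin{align*}
\|F\|_2^2&=\E\prod_{i'\ne i}(1+\gamma^2z_{i'}z'_{i'})^d\le e^{b^2|H|}\,\E\,e^{b^2|V\cap V'|}\\
&=e^{b^2|H|}\sum_{A\subseteq[N]}(e^{b^2}-1)^{|A|}\Pr[A\subseteq V]^2\le\exp\big(b^2|H|+e^{b^2}\psi(D)\big).
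\end{align*}
As $e^{b^2}=n^{0.01}$ and $\psi(D)\le n^{1/3}L^2$, this is at most $e^I$ for $I=n^{0.35}$.

For $\zeta\in\{0,\pm1\}$, let $F_\zeta\le F$ be the contribution to $F$ of the event $z_i=\zeta$. The posterior density of $\theta$ given $W$ and $z_i=\zeta$ is $\varphi=F_\zeta(\cdot,W)/\|F_\zeta(\cdot,W)\|_1$. Therefore
\[
\E\|\varphi\|_2=\sum_\zeta\E_{W\text{ uniform}}\|F_\zeta(\cdot,W)\|_2\le3e^{I/2}.
\]
By Markov's inequality, $\|\varphi\|_2\le e^I$ except with probability $3e^{-I/2}\le e^{-L}$.

\emph{Row $i$ is then nearly uniform.} Given $W$ and $z_i=\zeta$, the row $Y_i$ has density $\mathrm T_{\zeta\gamma}\varphi$. Let $p=\lceil L\rceil$ and $\rho=\gamma\sqrt{p-1}<1$. If $\|\varphi\|_2\le e^I$, then
\[
\|\mathrm T_{\zeta\gamma}\varphi-1\|_p^2\overset{\text{(i)}}{\le}\|\mathrm T_\rho\varphi\|_2^2-1\overset{\text{(ii)}}{\le}\|\varphi\|_{1+\rho^2}^2-1\overset{\text{(iii)}}{\le}e^{4\rho^2I}-1\overset{\text{(iv)}}{\le}(\eta/e)^2,
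\]
where (i) is hypercontractivity applied to the centered function $\mathrm T_\rho\varphi-1$, and (ii) is hypercontractivity applied to $\varphi$. Step (iii) is Jensen's inequality $\E\varphi^{1+\rho^2}\le(\E\varphi^2)^{\rho^2}$, valid because $\E\varphi=1$. Step (iv) uses $\rho^2I=\tO(n^{0.35-2/3})=o(\eta^2)$.

It follows that, under the uniform measure, $\E(|\mathrm T_{\zeta\gamma}\varphi-1|-\eta)_+\le(\eta/e)^p/\eta^{p-1}\le e^{-L}$. Averaging over $W$ and $z_i$ proves~\eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper2}]
\emph{Stability.} By Lemmas~\ref{lem:screen} and~\ref{lem:toLSS}(i), it suffices to treat the unscreened mechanism and a regular $D$. Average Lemma~\ref{lem:hide} over $x$, $x'$ and $S_H$. This shows that the law of the pair $(S_j,(Y,S_H))$ is $(O(\eta),O(e^{-L}))$-indistinguishable from the product of its two marginals. Taking $H=\emptyset$ and averaging over $j$ gives LMI, since $\eta=o(n^{-1/7})$.

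For post hoc generalization, partition the positions into parts of size between $n^{1/3}$ and $2n^{1/3}$. For each $j$, let $H_j$ be the set of earlier positions in its part. By Lemma~\ref{lem:toLSS}(ii), Markov's inequality and a union bound, with probability $1-n^{-\omega(1)}$ every $j$ satisfies
\[
\big|\E[q_Y(S_j)\mid Y,S_{H_j}]-q_Y(D)\big|=O(\eta).
\]
Within a part, the terms $q_Y(S_j)-\E[q_Y(S_j)\mid Y,S_{H_j}]$ are martingale differences bounded by $2$. By Azuma's inequality, their average exceeds $\eta$ in absolute value with probability at most $2\exp(-n^{1/3}\eta^2/8)=n^{-\omega(1)}$. A union bound over the parts gives $|q_Y(S)-q_Y(D)|=O(\eta)$ with probability $1-n^{-\omega(1)}$.

\emph{Alignment.} Under $D_\sigma$, the number $n'$ of distinct sampled variables is at least $0.9n$ with probability $1-o(1)$. Given $z$ and $\theta$, the $d$ coordinates of $Y^\top\sigma$ are independent. Each is a sum of $N$ independent signs, with mean $\pm\gamma n'$ and variance $N-\gamma^2n'$. Its fourth moment is $O(N^2)$, because $\gamma^2n^2\le N$. Thus $\|Y^\top\sigma\|^2$ has mean $Nd+b^2n'(n'-1)$ and variance $O(dN^2)=o(b^4n^4)$. It exceeds $Nd+b^2n^2/2$ with probability $1-o(1)$.

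\emph{Spreadness.} Write $Y=\gamma z\theta^\top+E$. Any $s$ rows of the first term have norm at most $b\sqrt s\le\sqrt d$. Given $z$ and $\theta$, the entries of $E$ are independent, centered, and confined to intervals of length $2$. For a fixed set $A$ of $s$ rows and fixed unit vectors $v,w$, Hoeffding's inequality gives $\Pr[v^\top E_Aw>3\sqrt d]\le e^{-9d/2}$.

The norm $\|E_A\|$ is at most twice the maximum of $v^\top E_Aw$ over $\frac14$-nets of sizes at most $9^s$ and $9^d$. Since $N^s\le e^d$ and $s=o(d)$, the probability that some $A$ has $\|E_A\|>6\sqrt d$ is at most $N^s9^{s+d}e^{-9d/2}=o(1)$. The screening test passes with probability $1-o(1)$, so the response is good with probability $1-o(1)$.
\end{proof}

\end{document}
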